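# Minimizing Invex Functions with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is invex if some vector field, called its kernel, drives the optimality gap to zero at an exponential rate. Star-convex functions, whose kernel points straight at the minimizer, can be minimized in time polynomial in the dimension and $\log(1/\epsilon)$. We show that the paths to the minimizer need be neither straight nor known. A Lipschitz invex function can be minimized with a number of function evaluations that is polynomial in the dimension, in $\log(1/\epsilon)$, and in the metric entropy of any given class containing its kernel. Polynomial dependence on the entropy is unavoidable. Our algorithms run in polynomial time for unknown polynomial kernels of fixed degree, and in time subpolynomial in $1/\epsilon$ for unknown analytic kernels. We apply the results to hidden convexity and to optimization over positive definite matrices.

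## 1 Introduction

Invexity (Hanson 1981) is a common way to express that a nonconvex landscape has no traps. A function $f$ of $d$ variables with minimum value $f^*$ is *invex with kernel* $V$ if
$$\langle \nabla f(x),V(x)\rangle\le -(f(x)-f^*). \tag{1}$$
Hanson's kernel has a second argument, which we fix at a minimizer. A differentiable function has a kernel exactly when all its stationary points are global minimizers (Ben-Israel and Mond 1986).

When $V(x)=x^*-x$, the function is star-convex. Lee and Valiant (2016) showed that such functions can be minimized in time polynomial in $d$ and $\log(1/\epsilon)$, and asked how far the techniques of convex optimization extend to nonconvex functions. Star-convexity, however, does not survive a nonlinear change of variables. For large $K$, the function $|1-x_1|+K|x_2-x_1^2|$ has a narrow curved valley, and the segment from the origin to the minimizer climbs steeply. Yet this function has the quadratic kernel $(1-x_1,\ 2x_1-x_1^2-x_2)$ for every $K$. Does the mere existence of a simple kernel make high-accuracy optimization tractable, even if the kernel is unknown and $f$ is nonsmooth and badly conditioned?

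We answer this question affirmatively. Write $L$ for the logarithm of the ratio of the problem parameters to $\epsilon$. Omitting polynomial factors in the size of the kernel from the running times, our bounds are as follows.

| What is known about $V$ | Cost of an $\epsilon$-minimizer |
|---|---|
| It lies in a class of metric entropy $\mathcal E$ | $\mathrm{poly}(d,\mathcal E,L)$ evaluations |
| It is a polynomial of fixed degree | $\mathrm{poly}(d,L)$ time |
| It has $k+1$ bounded derivatives, $k$ fixed | $\mathrm{poly}(d,L)\,(G/\epsilon)^{1/(k+1)}$ time |
| It is analytic | $\exp(O(\sqrt{L\log d}))$ time |

The objective itself is only assumed to be $G$-Lipschitz, and is accessed only through its values.

Our approach is to learn the kernel. We follow the flow of a candidate kernel, and if $f$ does not fall quickly enough, we locate a short step on which it failed to do so. The main difficulty is that one failed step of a nonsmooth function directly rules out almost no other candidates. We give a sampling procedure that turns such a step into a cutting plane.

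**Related Work.** The closest result is that of Lee and Valiant (2016). We borrow their device of sampling a Gaussian of log-uniform width inside a wider Gaussian. They require the kernel $x^*-x$, but allow $f$ to be merely measurable, so our results generalize theirs only among Lipschitz functions. Multiples of the same kernel define quasar-convexity, for which there are accelerated methods (Hinder, Sidford, and Sohoni 2020) and ellipsoid methods (Anagnostides et al. 2025).

For general invex functions, Barik, Sra, and Honorio (2023) give first-order methods that use the kernel explicitly. Fatkhullin, He, and Hu (2023) treat convex functions composed with an unknown map. Their rates are dimension-free, but polynomial in $1/\epsilon$ for nonsmooth objectives. We know of no earlier bound that is polynomial in $d$ and $\log(1/\epsilon)$ for nonsmooth functions with an unknown polynomial kernel, even of degree two.

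Cutting planes in a space of maps have been used for expected variational inequalities (Zhang et al. 2025). That method queries a fixed point of the current linear map. Fixed points of nonlinear maps are hard to compute, and we use trajectories instead. Ravanbakhsh and Sankaranarayanan (2019) use cutting planes for the converse task of finding a Lyapunov function for known dynamics. For convex functions, Lee, Sidford, and Vempala (2018) obtain cuts from function values. Our entropy bound uses the halving principle (Littlestone 1988).

## 2 A Sensitivity Inequality for Sublevel Sets

In this section we study a single failed step in normalized form. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $B(x,r)$ is a closed ball, and $Z$ is a standard Gaussian vector. Running time counts exact function evaluations, elementary operations on real numbers, and random draws.

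We consider a function $\phi(s,u)$, where $s\in[0,1]$ is the position along the step and $u\in\mathbb R^n$ is a displacement from it.

**Assumption 1.** The function $\phi:[0,1]\times\mathbb R^n\to\mathbb R$ is continuous, and is $\Gamma$-Lipschitz in $u$ for some $\Gamma\ge1$. Moreover, $\phi(0,0)\le-\frac12$ and $\phi(1,0)\ge\frac12$.

Thus $\phi$ increases along the step. We are interested in the corrections that would have made it decrease. Call $w\in\mathbb R^n$ *admissible* if $|w|\le1$ and, for all $u$ and all $0\le s\le s+t\le1$,
$$\phi(s,u)\le t\quad\Longrightarrow\quad\phi(s+t,u+tw)\le0. \tag{2}$$

Let $I(s,u)=\mathbf 1\{\phi(s,u)\le0\}$. For a width $\lambda>0$, define
$$p_\lambda(s,u)=\mathbb E\,I(s,u+\lambda Z),\qquad b_\lambda(s,u)=\mathbb E\,[Z\,I(s,u+\lambda Z)].$$
The likelihood-ratio formula (Glynn 1990) gives $b_\lambda=\lambda\nabla_up_\lambda$. Also, $|b_\lambda|\le\mathbb E(Z_1)_+\le\frac12$. Tamar, Glassner, and Mannor (2015) balance a likelihood-ratio term against the motion of the boundary of a sublevel set. We need a one-sided, finite-difference form of this balance, which requires no regularity of the boundary.

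**Proposition 1.** *Let $w$ be admissible, let $\theta>0$, and suppose that $s+\theta\lambda\le1$. Then*
$$\langle -b_\lambda(s,u),w\rangle\le Q_\lambda(s,u)+\theta,\qquad\text{where } Q_\lambda(s,u)=\frac{p_\lambda(s+\theta\lambda,u)-p_\lambda(s,u)}{\theta}.$$

*Proof.* Let $g(t)=p_\lambda(s,u-t\lambda w)$. By (2), $p_\lambda(s+\theta\lambda,u)\ge g(\theta)$. Differentiating the Gaussian density gives $g'(0)=-\langle b_\lambda(s,u),w\rangle$ and $|g''|\le\mathbb E\big|\langle Z,w\rangle^2-|w|^2\big|\le2$. Hence $g(\theta)\ge g(0)+\theta g'(0)-\theta^2$. Rearranging gives the claim. ∎

Both $b_\lambda$ and $Q_\lambda$ can be estimated at a cost that does not depend on $\Gamma$ or $\lambda$. The inequality is informative where $Q_\lambda+\theta$ is small compared with $|b_\lambda|$. We next show how to find such a place.

## 3 A Cut Estimation Algorithm

Fix a tolerance $\eta\in(0,1]$ and a failure probability $\delta\in(0,1)$. Let $\sigma$ be the largest power of two not exceeding $1/(3\Gamma\sqrt n)$, and set
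$$H=\log(512\,\Gamma\sqrt n),\qquad \theta=\frac{\eta}{4000H},\qquad \ell=\frac{\sigma}{32},\qquad P(s)=p_\sigma(s,0).$$

**Algorithm 1: `Cut`**

1. Start from $[s_0,s_1]=[0,1]$. While $s_1-s_0>\ell$, estimate $P$ at the midpoint to accuracy $\theta$. The midpoint replaces $s_0$ if the estimate is at least $\frac12$, and replaces $s_1$ otherwise.
2. Repeat the following $\lceil\theta^{-1}\log(2/\delta)\rceil$ times.
   - Draw $\lambda$ so that $\log(\sigma/\lambda)$ is uniform on $[0,H]$.
   - Given $\lambda$, independently draw $s$ uniformly from $[s_0,s_1-\theta\lambda]$ and $u\sim\mathcal N(0,(\sigma^2-\lambda^2)I_n)$.
   - Compute estimates $\hat b$ and $\hat Q$ of $b_\lambda(s,u)$ and $Q_\lambda(s,u)$, each to accuracy $\theta$.
   - If $\hat b\ne0$ and $\hat Q+3\theta\le\eta|\hat b|$, return $a=-\hat b/|\hat b|$.
3. Return an arbitrary unit vector $a$.

All estimates are sample averages. By standard sub-Gaussian tail bounds, $O((\theta^{-4}+n\theta^{-2})\log(n/(\theta\delta)))$ samples per estimate make them all accurate with probability at least $1-\delta/2$. The running time is therefore $\mathrm{poly}(n,1/\eta,\log(2\Gamma/\delta))$.

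**Theorem 2.** *Let Assumption 1 hold. With probability at least $1-\delta$, the output of `Cut` satisfies $\langle a,w\rangle\le\eta$ for every admissible $w$.*

The proof is given in Appendix A. The idea is that the indicator $I$ has constant variance at width $\sigma$ and is nearly constant at width $\sigma e^{-H}$, so $|b_\lambda|$ is of order at least $1/H$ on average. Meanwhile, the average of $Q_\lambda$ telescopes and is at most of order $\theta$.

We now restate the guarantee in terms of the objective. Here $\hat v\in\mathbb R^d$ is the direction that failed, and $A\in\mathbb R^{d\times n}$ describes our uncertainty about the correct direction.

**Corollary 3.** *Let $h,\kappa>0$, and let $f$ be $G$-Lipschitz on $B(x,\rho)$, where $\rho\ge h(|\hat v|+3\|A\|)$. Suppose that*
$$f(x+h\hat v)-f(x)\ge-3\kappa h. \tag{3}$$
*In time $\mathrm{poly}(d,n,\log(2+G\|A\|/\kappa),\log(2/\delta))$ we can find a unit vector $a$ with the following property. With probability at least $1-\delta$, we have $\langle a,w\rangle\le1/(2n)$ for every $|w|\le1$ such that*
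$$\langle\nabla f,\hat v+Aw\rangle\le-5\kappa\quad\text{almost everywhere in }B(x,\rho). \tag{4}$$

*Proof.* Let $\Pi$ be the projection onto $B(0,3)\subset\mathbb R^n$, and define
$$\phi_0(s,u)=\frac{f(x+h(s\hat v+Au))-f(x)}{\kappa h}+4s-\frac12,\qquad \phi(s,u)=\max\{\phi_0(s,\Pi u),\ |u|-1-2s\}.$$
By (3), Assumption 1 holds with $\Gamma=\max\{1,G\|A\|/\kappa\}$.

Let $|w|\le1$ satisfy (4). By mollification and continuity, $f$ decreases at rate at least $5\kappa$ along every segment in $B(x,\rho)$ traversed with velocity $\hat v+Aw$. If $\phi(s,u)\le t\le1-s$, then both $|u|$ and $|u+tw|$ are at most $1+2(s+t)\le3$. Hence $\phi_0(s+t,u+tw)\le\phi_0(s,u)-5t+4t\le0$, and so $\phi(s+t,u+tw)\le0$. Thus $w$ is admissible, and Theorem 2 applies with $\eta=1/(2n)$. ∎

## 4 Invex Optimization

We now turn to global minimization. We assume that $d\ge2$ and $\epsilon\le1\le G,\Lambda$, where $G$ and $\Lambda$ are known bounds, and we write $L=\log(4dG\Lambda/(\epsilon\delta))$.

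**Assumption 2.** The function $f$ is $G$-Lipschitz on $\mathcal B=B(0,2)$, with minimum value $f^*$. We are given $x_0\in\mathcal B$ such that $\{x\in\mathcal B:f(x)\le f(x_0)\}\subseteq B(0,1)$.

**Assumption 3.** There is a field $V:\mathcal B\to\mathbb R^d$ such that (1) holds almost everywhere in $\mathcal B$.

Any known bound on the initial sublevel set gives the radii of Assumption 2 after rescaling. The algorithms know neither $V$ nor $f^*$.

We use the shallow-cut ellipsoid update (Grötschel, Lovász, and Schrijver 1988). For $n\ge2$, an ellipsoid $E=\{c+Aw:|w|\le1\}\subset\mathbb R^n$, and a unit vector $a$, call the part of $E$ with $\langle a,w\rangle>1/(2n)$ a *cap*. The rest of $E$ lies in an ellipsoid $E'$, with parameters $c'$ and $A'$, such that
$$\operatorname{vol}E'\le e^{-1/(12n)}\operatorname{vol}E,\qquad |c'-c|\le\|A\|,\qquad\|A'\|\le2\|A\|. \tag{5}$$
In the coordinates $w$, the center of $E'$ is $-a/(2n+2)$. Its semi-axis along $a$ is $(2n+1)/(2n+2)$, and its other semi-axes are $\sqrt{(n^2-1/4)/(n^2-1)}$.

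### 4.1 Arbitrary Classes of Kernels

**Theorem 4.** *Let Assumptions 2 and 3 hold, with $V$ being $\Lambda$-Lipschitz. Let $\mathcal V$ be a known finite set of fields bounded by $\Lambda$, one of which is uniformly within $\epsilon/(10G)$ of $V$. Then $\mathrm{poly}(d,\log|\mathcal V|,L)$ evaluations suffice to find, with probability at least $1-\delta$, a point $x$ with $f(x)\le f^*+\epsilon$.*

*Proof.* Set
$$\kappa=\frac{\epsilon}{10},\qquad r=\frac{\kappa}{G},\qquad m=\lfloor12d^2\log(2\Lambda/r)\rfloor+1,\qquad h=\frac{r}{2^{m+2}\Lambda^2}.$$
The algorithm keeps a set $\mathcal S$ of surviving fields, initially $\mathcal V$. It runs for $M=\lfloor m\log|\mathcal V|\rfloor+1$ rounds, or until $\mathcal S$ is empty, and outputs the best point evaluated. Each round has three steps.

*Choosing directions.* For each $x$, consider the balls $B(U(x),r)$, indexed by $U\in\mathcal S$. Start from the ellipsoid $B(0,2\Lambda)$, which contains them all. As long as some cap meets fewer than $|\mathcal S|/m$ of the balls, remove it using (5).

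This cannot happen $m$ times. Otherwise some ball would meet none of the removed caps, and would lie in an ellipsoid of smaller volume than its own. We therefore obtain an ellipsoid $E(x)$, every cap of which meets at least $|\mathcal S|/m$ balls. Its center $\hat v(x)$ and its matrix $A(x)$ have norms at most $2^m\Lambda$. This step uses no evaluations.

*Finding a failed step.* Define $x_{j+1}=x_j+h\hat v(x_j)$, starting from $x_0$. Let $J$ be the first index at which $|x_J|>1$ or $3\kappa hJ\ge2G$. The path stays in $\mathcal B$, because each step has length at most $r$.

Let $g(j)=f(x_j)+3\kappa hj$. In either stopping case, Assumption 2 gives $g(J)\ge g(0)$. Bisect the range of indices, always keeping an interval whose right endpoint has a value of $g$ at least that of its left endpoint. After $O(1+\log J)=\mathrm{poly}(d,L)$ evaluations, we have $j<J$ with $g(j+1)\ge g(j)$. This is (3) at $x=x_j$.

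*Eliminating fields.* Apply Corollary 3 with $\hat v(x)$, $A(x)$, $\rho=r/\Lambda$, and failure probability $\delta/M$. Delete every $U$ whose ball meets the cap of $E(x)$ determined by the output. This deletes at least a $1/m$ fraction of $\mathcal S$.

For correctness, let $U^*\in\mathcal V$ be within $r$ of $V$. Suppose that all calls succeed, and that $f(x)>f^*+10\kappa$ at the point $x$ of every round. For $v\in B(U^*(x),r)$ and $y\in B(x,\rho)$, we have $|v-V(y)|\le3r$ and $f(y)-f^*\ge9\kappa$. By (1),
$$\langle\nabla f(y),v\rangle\le-9\kappa+3Gr=-6\kappa$$
for almost every such $y$. Corollary 3 shows that $v$ is not in the cap, so $U^*$ is never deleted. But after $M$ rounds, $|\mathcal S|\le|\mathcal V|e^{-M/m}<1$, which is a contradiction. ∎

The dependence on the class cannot be removed, even in the plane.

**Proposition 5.** *For every $m\ge2$ there is a family of instances of Theorem 4 with $d=2$, $\epsilon=\frac12$, $G,\Lambda=\mathrm{poly}(m)$, and a common class $\mathcal V$ with $\log|\mathcal V|\le2m\log m$. Every randomized algorithm that makes fewer than $m$ evaluations succeeds with probability at most $89/m$ on some instance of this family.*

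The construction is given in Appendix C.

### 4.2 Efficient Algorithms

Theorem 4 counts only evaluations. For polynomial fields we can run the ellipsoid method directly on the coefficients. A *monomial field* has the form $x^\alpha e_i$. Given a list of $N\ge2$ monomial fields of degree at most $k$, let $V_\xi$ be their linear combination with coefficients $\xi\in\mathbb R^N$.

**Proposition 6.** *Let $f$ be $G$-Lipschitz on $B(0,1)$, and let $R\ge1$ and $0<\Delta\le G$ be given. There is an algorithm that always returns a point $x\in B(0,1)$ in time $\mathrm{poly}(N,d,k,\log(2GR/(\Delta\delta)))$, with the following guarantee. Suppose that some $|\xi^*|\le R$ satisfies $\langle\nabla f,V_{\xi^*}\rangle\le-\Delta$ almost everywhere on $\{f>f(0)-\Delta\}$. Then, with probability at least $1-\delta$,*
$$f(x)\le f(0)-\frac{\Delta}{32R\sqrt N}.$$

The proof is given in Appendix B. Note that the guaranteed decrease does not depend on $G$. We apply the proposition to Taylor polynomials of the kernel.

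**Assumption 4 (order $k$).** The kernel is $C^{k+1}$, and $\|D^jV\|\le j!\,\Lambda^{j+1}$ on $\mathcal B$ for $0\le j\le k+1$.

We call $V$ *analytic* if this holds for every $k$ with the same $\Lambda$.

**Theorem 7.** *Let Assumptions 2 and 3 hold. With probability at least $1-\delta$, a point with $f(x)\le f^*+\epsilon$ can be found in the following time.*

1. *$\Lambda^2\,\mathrm{poly}(d^{k+1},L)$, if Assumption 4 holds at order $k$ and $V$ is a polynomial of degree at most $k$.*
2. *$\Lambda^2\,(G\Lambda/\epsilon)^{1/(k+1)}\,\mathrm{poly}(d^{k+1},L)$, if Assumption 4 holds at order $k$.*
3. *$\Lambda^2\exp(O(\sqrt{L\log d}))$, if $V$ is analytic.*
4. *$\Lambda^2\,\mathrm{poly}(d,L^\beta)$, if $V$ is analytic and each of its components depends on a known set of at most $\beta\ge1$ coordinates.*

*Proof.* Below we choose a degree $k$, a radius $r\le1/(2d\Lambda)$, and a list of $N$ monomial fields. They will be such that, at every $x\in B(0,1)$, the degree-$k$ Taylor polynomial $T$ of $V$ uses only listed monomials in the displacement from $x$, and is within $\epsilon/(4G)$ of $V$ on $B(x,r)$.

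The algorithm works in stages. Let $x$ be the current point, and suppose that its gap $g=f(x)-f^*\le2G$ exceeds $\epsilon$. Define $\tilde f(y)=f(x+ry)$ and $\tilde V(y)=T(x+ry)/r$. Since $\sum_{|\alpha|=j}j!/\alpha!=d^j$, the coefficient vector of $\tilde V$ has norm at most
$$\frac1r\sum_{j\le k}(dr)^j\Lambda^{j+1}\le\frac{2\Lambda}{r}=:R.$$
If $\Delta\in[g/8,g/4]$, then almost everywhere on $\{\tilde f>\tilde f(0)-\Delta\}$ we have
$$\langle\nabla\tilde f,\tilde V\rangle\le-\frac{3g}4+\frac{\epsilon}4\le-\Delta.$$

Run Proposition 6 on $\tilde f$ for every $\Delta=G2^{-i}\ge\epsilon/8$ with $i\ge0$. Move to the best of $x$ and the returned points, which lies in $B(0,1)$ by Assumption 2. One of the values of $\Delta$ lies in $[g/8,g/4]$, so the gap is multiplied by at most $1-1/(256R\sqrt N)$. Hence $O(\Lambda\sqrt N L/r)$ stages suffice. We divide $\delta$ equally among the calls.

It remains to choose the parameters. The Taylor error is at most $\Lambda(\Lambda r)^{k+1}$, and the full list of monomial fields has $N\le(d+1)^{k+1}$.

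- In case 1 the error is zero, and we take $r=1/(2d\Lambda)$.
- In case 2 we take $r=(\epsilon/(4G\Lambda))^{1/(k+1)}/(2d\Lambda)$.
- Case 3 follows from case 2 with $k+1=\lceil\sqrt{L/\log d}\,\rceil$.
- In case 4 we take $r=1/(2d\Lambda)$ and $k=\lceil L\rceil$, and only $N\le d(k+1)^\beta$ monomial fields are needed. ∎

## 5 Application to Hidden and Geodesic Convexity

### 5.1 Hidden Convexity

Let $f=g\circ c$ satisfy Assumption 2, where $g:\mathbb R^d\to\mathbb R$ is convex and $c$ is a $C^1$ map with invertible Jacobian. Neither $g$ nor $c$ is available to the algorithm. For a minimizer $x^*$, define
$$V(x)=Dc(x)^{-1}\big(c(x^*)-c(x)\big). \tag{6}$$
Then $c(x+tV(x))=(1-t)c(x)+tc(x^*)+o(t)$. Since $g$ is convex and locally Lipschitz, (1) holds wherever $f$ is differentiable.

**Corollary 8.** *Suppose that $c$ belongs to a known family $\{c_\vartheta:\vartheta\in B(0,1)\subset\mathbb R^p\}$. Suppose that $c_\vartheta(x)$ and $Dc_\vartheta(x)$ are $\Lambda$-Lipschitz in $(\vartheta,x)$, and that $\|Dc_\vartheta(x)^{-1}\|\le\Lambda$. Then $\mathrm{poly}(d,p,L)$ evaluations suffice to find an $\epsilon$-minimizer with probability at least $1-\delta$.*

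*Proof.* The field (6) is bounded by $\mathrm{poly}(\Lambda)$ and is $\mathrm{poly}(\Lambda)$-Lipschitz in $(\vartheta,x^*,x)$. A net over $(\vartheta,x^*)$ gives a class for Theorem 4 with $\log|\mathcal V|=O((p+d)L)$. ∎

This covers, for example, an arbitrary convex loss composed with a smooth invertible network whose weights are unknown.

Theorem 7 gives running times without a parametric family. Suppose that, in unknown affine coordinates, $c(y,z)=(y,z+q(y))$ for an unknown polynomial map $q$ of degree $k\ge1$. Then (6) is a polynomial of degree at most $k$, and case 1 applies. If $c$ is any $C^{k+2}$ map, case 2 applies. If $c$ and $Dc^{-1}$ have bounded holomorphic extensions to a complex neighborhood of $\mathcal B$, case 3 applies by Cauchy's estimates. In each case $\Lambda$ can be bounded in terms of $c$ alone.

### 5.2 Positive Definite Matrices

Consider the $n\times n$ positive definite matrices, $n\ge2$, with a given block-diagonal pattern. A single block is allowed. We use the affine-invariant metric, whose geodesics are $t\mapsto X(X^{-1}Y)^t$. A function is *geodesically star-convex* about a minimizer $Y$ if
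$$f(X(X^{-1}Y)^t)\le(1-t)f(X)+tf(Y)\qquad\text{for all }X\text{ and }t\in[0,1].$$
This includes all geodesically convex functions that have a minimizer.

**Theorem 9.** *Let $f$ be $G$-Lipschitz and geodesically star-convex. Suppose that the sublevel set of a given starting point has diameter at most $R\ge1$, and let $L=\log(4nGR/(\epsilon\delta))$. With probability at least $1-\delta$, an $\epsilon$-minimizer can be found in time $R^2\exp(O(\sqrt{L\log n}))$. If the blocks have bounded size, the time is $R^2\,\mathrm{poly}(n,L)$.*

*Proof.* Before each stage in the proof of Theorem 7, move the current point to the identity by a block-diagonal congruence, which is an isometry. The eigenvalues of $Y$ then lie in $[e^{-R},e^R]$. We use the coordinates $X=I+E$ with the Frobenius norm. On $\|E\|_F\le\frac14$ the function is $2G$-Lipschitz, and the current gap is at most $GR$, so we run the stage with $2GR$ in place of $G$.

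By star-convexity, (1) holds with
$$V(X)=X\log(X^{-1}Y)=X\int_0^\infty K(s)\,ds,$$
where
$$K(s)=\frac{I}{1+s}-(Y+sX)^{-1}X=\frac{(Y+sX)^{-1}(Y-X)}{1+s}.$$
For complex $E$ with $\|E\|_F\le\frac12$, the Hermitian part of $Y+sX$ is at least $(e^{-R}+s/2)I$. Hence $\|(Y+sX)^{-1}\|\le(e^{-R}+s/2)^{-1}$. Using the first form of $K$ for $s\le e^R$ and the second for $s>e^R$ gives $\int\|K(s)\|\,ds=O(R)$.

Thus $V$ extends holomorphically to $\|E\|_F<\frac12$, with $\|V\|_F=O(\sqrt nR)$. By Cauchy's estimates, Assumption 4 holds at every order on $\|E\|_F\le\frac14$ with $\Lambda=O(\sqrt nR)$. A stage uses only this neighborhood, so case 3 applies. Each block of $V(X)$ depends only on the corresponding block of $X$, so case 4 applies to bounded blocks. ∎

For Lipschitz geodesically convex functions, the subgradient method takes order $\epsilon^{-2}$ steps (Zhang and Sra 2016). Rusciano (2019) gives a query bound logarithmic in $1/\epsilon$, without an efficient implementation. Criscitiello, Martínez-Rubio, and Boumal (2023) ask for an efficient, deterministic, linearly convergent method, and give one in constant curvature. Theorem 9 does not settle their question: it is randomized, its dependence on $L$ is superlinear, and it is polynomial only for bounded blocks.

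## 6 Conclusion and Future Work

We showed that the number of evaluations needed to minimize a Lipschitz invex function is controlled by the description length of its kernel, with only polylogarithmic dependence on accuracy and conditioning. For polynomial kernels of fixed degree, the running time is polynomial as well.

The degrees of our polynomial bounds are large, and we have not tried to reduce them. It remains open whether all analytic kernels admit a polynomial-time algorithm, and whether Lipschitz continuity can be weakened to measurability.

## A Proof of Theorem 2

We may assume that an admissible vector exists, since otherwise there is nothing to prove.

**The interval.** Shifting $\sigma Z$ by a vector of length at most $t$ changes its law by at most $t/(2\sigma)$ in total variation. Together with (2), this gives, for $s\le s'$,
$$P(s)\le\Pr\big(\phi(s,\sigma Z)\le s'-s\big)\le P(s')+\frac{s'-s}{2\sigma}. \tag{7}$$
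Markov's inequality gives $\Pr(\Gamma\sigma|Z|\ge\frac12)\le\frac49$, so $P(0)\ge\frac12\ge P(1)$. If the estimates in step 1 are accurate, the final interval therefore satisfies
$$P(s_0)\ge\tfrac12-\theta,\qquad P(s_1)\le\tfrac12+\theta,\qquad s_1-s_0=\ell.$$
Fix such an interval. Write $b$ and $Q$ for the exact values in one trial of step 2. Note that $\theta\le\frac1{64}$, so $\theta\lambda\le\ell/2$.

**A lower bound on $\mathbb E|b|$.** Fix $s\in[s_0,s_0+\ell/2]$. Applying (7) to the pairs $(s_0,s)$ and $(s,s_1)$ gives
$$\tfrac12-\tfrac1{32}\le P(s)\le\Pr\big(\phi(s,\sigma Z)\le\ell/2\big)\le\tfrac12+\tfrac1{32}. \tag{8}$$

Let $u_\lambda\sim\mathcal N(0,(\sigma^2-\lambda^2)I_n)$ and $\Psi(\lambda)=\mathbb E\,p_\lambda(s,u_\lambda)^2$, so that $\Psi(\sigma)=P(s)^2$. Write $\nabla^2$ for the Laplacian in $u$. The heat equation $\partial_\lambda p_\lambda=\lambda\nabla^2p_\lambda$, together with the corresponding equation for the density of $u_\lambda$, gives
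$$\Psi'(\lambda)=\lambda\,\mathbb E\big[2p_\lambda\nabla^2p_\lambda-\nabla^2(p_\lambda^2)\big]=-\frac2\lambda\,\mathbb E|b_\lambda(s,u_\lambda)|^2.$$
With $\lambda_0=\sigma e^{-H}$, and using $\mathbb E\,p_{\lambda_0}(s,u_{\lambda_0})=P(s)$, we obtain
$$2\int_{\lambda_0}^{\sigma}\mathbb E|b_\lambda(s,u_\lambda)|^2\,\frac{d\lambda}{\lambda}=P(s)(1-P(s))-\mathbb E\big[p_{\lambda_0}(1-p_{\lambda_0})\big]. \tag{9}$$

Let $Z'$ be an independent copy of $Z$. The last expectation in (9) is the probability that
$$\phi(s,u_{\lambda_0}+\lambda_0Z)>0\ge\phi(s,u_{\lambda_0}+\lambda_0Z').$$
On this event, either the first value lies in $(0,\ell/2]$, or $\Gamma\lambda_0|Z-Z'|>\ell/2$. The first alternative has probability at most $\frac1{16}$ by (8). By Markov's inequality, the second has probability at most $2n\Gamma^2\lambda_0^2/(\ell/2)^2=\frac1{32}$.

The right side of (9) is thus at least $\frac14-\frac1{1024}-\frac1{16}-\frac1{32}\ge\frac18$. In a trial, $\lambda$ has density $1/(H\lambda)$, and the conditional density of $s$ is at least $1/\ell$ on $[s_0,s_0+\ell/2]$. Hence $\mathbb E|b|^2\ge1/(32H)$. Since $|b|\le\frac12$,
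$$\eta\,\mathbb E|b|\ge\frac{\eta}{16H}=250\,\theta. \tag{10}$$

**An upper bound on $\mathbb EQ$.** Condition on $\lambda$, and put $t=\theta\lambda$. Averaging over $u$ and then over $s$ gives
$$\mathbb E[Q\mid\lambda]=\frac1{\theta(\ell-t)}\left(\int_{s_1-t}^{s_1}P(s)\,ds-\int_{s_0}^{s_0+t}P(s)\,ds\right).$$
By (7), the first integrand is at most $\frac12+\frac32\theta$, and the second is at least $\frac12-\frac32\theta$. Therefore
$$\mathbb E[Q\mid\lambda]\le\frac{3t}{\ell-t}\le192\,\theta. \tag{11}$$

**Acceptance.** Let $W=\eta|b|-Q-\theta$. By (10) and (11), $\mathbb EW\ge57\theta$. Proposition 1, applied to an admissible vector, gives $Q+\theta\ge-|b|$, so $W\le2|b|\le1$. It follows that $\Pr(W\ge4\theta)\ge53\theta$.

Draw the parameters of all trials in advance. With probability at least $1-\delta/2$, one of them has $W\ge4\theta$, and hence $|b|\ge2\theta$. If its estimates are accurate, then $\hat b\ne0$ and
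$$\eta|\hat b|\ge\eta|b|-\theta\ge Q+4\theta\ge\hat Q+3\theta.$$
So the algorithm returns in step 2, at this trial or an earlier one.

**Correctness.** At any accepted trial with accurate estimates, Proposition 1 gives, for every admissible $w$,
$$\langle-\hat b,w\rangle\le\langle-b,w\rangle+\theta\le Q+2\theta\le\hat Q+3\theta\le\eta|\hat b|.$$
The estimates fail with total probability at most $\delta/2$, which completes the proof. ∎

## B Proof of Proposition 6

**Parameters.** Write $V_\xi(x)=F(x)\xi$, where the columns of $F$ are the monomial fields. On the complex unit ball, $\|F\|\le\sqrt N$. Set
$$S=2R\sqrt N,\qquad\tau=\frac1{4S},\qquad\kappa=\frac\Delta8,\qquad\rho=\frac{\kappa}{2SG},\qquad r=\frac{\kappa}{G\sqrt N},$$
and let $m=\lfloor12N^2\log(2R/r)\rfloor+1$. Let $J$ be the least positive integer for which $h=\tau/J\le\rho/(2^{m+2}S)$. Let $q$ be the least integer with $3\cdot4^{-q}\le\kappa h/(2G)$. Then $m$, $\log J$, and $q$ are polynomially bounded.

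The required decrease equals $2\kappa\tau$. Call a point *good* if it achieves this decrease. For $|\xi|\le2R$, the field $V_\xi$ is bounded by $S$ on the complex unit ball. By Cauchy's estimate, it is $2S$-Lipschitz on $B(0,\frac12)$.

The algorithm keeps an ellipsoid $\{\hat\xi+Cw:|w|\le1\}$ in $\mathbb R^N$, initially $B(0,2R)$. It returns $0$ if it completes $m$ updates. By (5), $\|C\|\le2^{m+1}R$ throughout. We show that each iteration either returns a good point or makes an update that retains the ball $\Xi=B(\xi^*,r)\subseteq B(0,2R)$. By (5), $m$ updates cannot all retain $\Xi$, so this proves the claim.

If $|\hat\xi|>2R$, then $\Xi$ lies in the half-space $\langle\hat\xi,\xi-\hat\xi\rangle\le0$, and we update using this cut. Assume from now on that $|\hat\xi|\le2R$.

**Following the flow.** Let $\gamma$ solve $\dot\gamma=V_{\hat\xi}(\gamma)$ with $\gamma(0)=0$. By Cauchy's existence theorem and the bound on the speed, $\gamma$ is holomorphic for $|t|<1/S$, with $|\gamma(t)|\le S|t|$. Its $j$th Taylor coefficient therefore has norm at most $S^j$, and its degree-$q$ Taylor polynomial $\tilde\gamma$ is within $4^{-q}$ of $\gamma$ on $[0,\tau]$. Equating powers of $t$ in the differential equation yields the coefficients of $\tilde\gamma$ in time $\mathrm{poly}(N,d,k,q)$.

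Let $x_j=\tilde\gamma(jh)$, computed only when needed. If $x_J$ is good, return it. Otherwise $f(x_J)+2\kappa hJ\ge f(x_0)$, and bisection as in Theorem 4 finds $j$ with
$$f(x_{j+1})-f(x_j)\ge-2\kappa h.$$
Put $x=x_j$, and return it if it is good. Otherwise let $\hat v=V_{\hat\xi}(x)$. Since $|\ddot\gamma|\le2S^2$ on $[0,\tau]$,
$$|x_{j+1}-x-h\hat v|\le S^2h^2+(2+2Sh)4^{-q}\le\frac{\kappa h}{G}.$$
Hence (3) holds.

**Cutting.** Let $A=F(x)C$. Then $h(|\hat v|+3\|A\|)\le2^{m+2}Sh\le\rho$, and $B(x,\rho)\subseteq B(0,\frac12)$. As $x$ is not good, on $B(x,\rho)$ we have
$$f>f(0)-2\kappa\tau-G\rho>f(0)-\Delta.$$
So $\langle\nabla f,V_{\xi^*}\rangle\le-8\kappa$ almost everywhere in this ball.

Take any $\xi=\hat\xi+Cw\in\Xi$, where $|w|\le1$ by the induction hypothesis. For $y\in B(x,\rho)$,
$$|\hat v+Aw-V_{\xi^*}(y)|=|V_\xi(x)-V_{\xi^*}(y)|\le\sqrt Nr+2S\rho=\frac{2\kappa}{G}.$$
Thus $w$ satisfies (4). Corollary 3, with $n=N$ and failure probability $\delta/m$, gives a cap that is disjoint from $\Xi$. We remove this cap using (5). ∎

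## C Example: The Dependence on the Kernel Class Is Necessary

We prove Proposition 5 with a narrow canyon that must be followed one bend at a time. We work on the disc of radius $6$, with coordinates $(s,y)$. Rescaling by a factor of three gives Assumption 2.

**The functions.** Let $\omega=1/(3m^3)$ and $a_0=0$. Draw $a_1,\dots,a_m$ independently and uniformly from $\{\omega,2\omega,\dots,m^2\omega\}$. Define $\gamma(j/(2m))=a_j$, interpolate between consecutive nodes using the profile $3t^2-2t^3$, and extend $\gamma$ by constants outside $[0,\frac12]$. Then $|\gamma'|\le1$, $|\gamma(s)|\le|s|$, and $\gamma'$ is $O(m)$-Lipschitz. With $z=y-\gamma(s)$, set
$$f_1=|1-s|+|z|/\omega,\qquad f_2=3+3|s|+|y|,\qquad f=\min\{f_1,f_2\}.$$
Here $f^*=0$ and $f(0,0)=1$. The sublevel set of the starting point $(0,0)$ lies in the disc of radius $3$.

**The kernels.** In the coordinates $(s,z)$, let $U_1=(1-s,-z)$ and $U_2=(-s,-z)$. Writing $Uf$ for the derivative of $f$ along $U$, we have almost everywhere
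$$U_1f_1=-f_1,\qquad U_2f_1\le1-f_1,\qquad U_2f_2\le-3|s|-|y|+|\gamma-s\gamma'|\le-|s|-|y|.$$
Let $\chi=\min\{1,(f_1-2)_+\}$, and define
$$V=3(1-\chi)\,U_1+3\chi\left(1+\frac{3}{\max\{|s|+|y|,\ \omega\}}\right)U_2.$$
Since $\chi>0$ implies $f_1>2$, we have $Vf_1\le-f_1$ almost everywhere. Where $f_2<f_1$, we have $\chi=1$ and $|s|+|y|\ge|z|\ge\omega$, so $Vf_2\le-3(|s|+|y|+3)\le-f_2$. Thus $V$ is a kernel for $f$. In the original coordinates, $f$ and $V$ are bounded and Lipschitz with constants $\mathrm{poly}(m)$. There are at most $m^{2m}$ such kernels, and they form the class $\mathcal V$.

**The lower bound.** On the disc, $f_2\le22$. Hence $f=f_2$ unless $|y-\gamma(s)|\le22\omega$, and we call a query satisfying this inequality a *hit*. Treat the output of the algorithm as query number $m$.

Consider a modified oracle that answers query $t$ with $f$ if $s<t/(2m)$, and with $f_2$ otherwise. Under this oracle, query $t$ depends only on $a_1,\dots,a_{t-1}$ and on the randomness of the algorithm. If it has $s\ge t/(2m)$, then $\gamma(s)$ is a convex combination of at most two of $a_t,\dots,a_m$, and one of them has coefficient at least $\frac12$. Given the others, a hit confines that variable to an interval of length $88\omega$. This has probability at most $89/m^2$.

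So, with probability at least $1-89/m$, there is no $t$ for which query $t$ is a hit with $s\ge t/(2m)$. On this event the two oracles give the same answers. The algorithm then fails, because any point with $f\le\frac12$ is a hit with $s\ge\frac12$. Averaging over $a_1,\dots,a_m$ gives the claim. ∎
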